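# A Short Proof of the Perturbation Lower Bound for Smooth Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth graph neural network (GNN) that classifies accurately under Gaussian input noise can only separate classes that are far apart in Wasserstein distance. This is the main theorem of *On the Effect of Input Perturbations for Graph Neural Networks*. We give a short, elementary proof that uses no hypercontractivity, no one-sided tail theorem, no transport duality, and no removal of poorly classified graphs. The printed statement needs three corrections, and we show by a counterexample that none can be omitted. We prove the corrected theorem with its original numerical constants. We also remove its additive error term, so that the bound remains effective at a constant error probability.

## 1 Introduction

Random node attributes help a GNN tell nodes apart, but they also make its output fluctuate. An accurate network must keep two classes further apart than these fluctuations. If the network is smooth, the classes must therefore already be far apart as sets of graphs. The paper *On the Effect of Input Perturbations for Graph Neural Networks*, cited below as [IP], makes this quantitative in its Theorem 1. We write IP-(j) for equation (j) of that paper.

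The original proof discards the graphs on which the network often errs and bounds the transport cost of doing so. On the remaining graphs, it combines Gaussian hypercontractivity with an inequality of Lesley and Rotar to separate the mean output from the threshold. It then applies Kantorovich duality.

Two observations replace these steps. First, run the network on one graph from each class, using the same noise. When both answers are correct, the threshold lies between the two outputs, so their difference dominates the distance of each from the threshold. Second, a polynomial within a bounded distance of a Lipschitz function is affine. Under the hypotheses of the theorem, the output is therefore a Gaussian variable plus a bounded one, and Cauchy–Schwarz controls the event that an answer is wrong.

Our contributions are the following:

- We prove the theorem using three short lemmas and Jensen's inequality (Appendix A).
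- We strengthen it. The lower bound of order $\sqrt n$ holds at a small constant error probability, whereas [IP, Remark 1] assumes error $\ll 1/(n\Delta_{\max})$.
- We identify three corrections without which the printed statement is false (Section 4.1).

## 2 Related works

**Theory of GNNs.** Random features increase the expressive power of message passing (Sato et al., 2021) and give universality at a fixed graph size (Gonon et al., 2026). Nerem et al. (2026) show that a size-independent Lipschitz bound rules out universality across sizes. Chuang & Jegelka (2022) prove Lipschitz estimates for GNNs in a different graph metric. For the inequality studied here, the only earlier proof we know is that of [IP]. We keep two of its ingredients and prove both in full: the variance bound, and the Lipschitz estimate under shared noise, which we need in $L^2$ instead of $L^1$.

**Other related works.** Coupling two classes to bound classification error is familiar from adversarial robustness (Bhagoji et al., 2019). Giordano (2023) bounds the Wasserstein distance between classes from below using a Lipschitz classifier with a margin. The variance bound is a classical Gaussian inequality (Cacoullos, 1982), and our use of Cauchy–Schwarz is the argument of Paley & Zygmund (1932). Tracking a perturbation one layer at a time is also standard (see, e.g., Neyshabur et al., 2018).

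## 3 Background and Problem Formulation

We use the model of [IP]. The Euclidean norm is $|\cdot|$. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $x_+=\max\{x,0\}$.

### 3.1 Graph Neural Networks

Let $G=([n],E)$ be a simple graph with all degrees in $[\Delta_{\min},\Delta_{\max}]$, where $\Delta_{\max}\ge1$. Its attributes are $\mathbf x_v,\mathbf e_{uv}\in\mathbb R^d$. Starting from $\mathbf h_v^{(0)}=\mathbf x_v$, a GNN with $k$ iterations computes

$$
\mathbf a_v^{(\ell)}=\mathbf h_v^{(\ell-1)}+\sum_{u:\,uv\in E}\Psi_\ell(\mathbf h_u^{(\ell-1)},\mathbf e_{uv}),\qquad
\mathbf h_v^{(\ell)}=\Phi_\ell(\mathbf a_v^{(\ell)}),
$$

and outputs $h=\Phi(\sum_v\mathbf h_v^{(k)})\in\mathbb R$. All these maps are continuously differentiable.

### 3.2 Random Attribute Perturbations

Every graph in the observable set $\mathbb G_n^*$ has noiseless attributes with $|\mu_v|\le B_\mu$, and with $1\le|\rho_{uv}|\le B_\rho$ on edges. We take $B_\rho\ge1$ and put $\rho_{uv}=0$ on non-edges. The perturbed attributes are

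$$
\mathbf x_v=\mu_v+\frac{\sigma_n}{\sqrt d}Z_v,\qquad \mathbf e_{uv}=\rho_{uv}+\frac{\sigma_e}{\sqrt d}Z_{uv}\quad(uv\in E),
$$

where there is an independent standard Gaussian vector $Z$ for each node and each unordered pair of nodes. For fixed $G$, let $Y_G$ be the perturbed output and $s_G$ its standard deviation.

### 3.3 Graph Classifiers and Discrepancy

For $\lambda>0$, let

$$
\operatorname{dist}(G,G')=\min_{\pi\in\mathcal S_n}\Big\{\sum_v|\mu_v-\mu'_{\pi(v)}|+\lambda\sum_{u<v}|\rho_{uv}-\rho'_{\pi(u)\pi(v)}|\Big\}.
$$

Fix a distribution on $\mathbb G_n^*$ and an isomorphism-invariant classifier $f:\mathbb G_n^*\to\{\pm1\}$. Let $\eta^\pm$ be the laws of the two classes, and let $p\in(0,\frac12]$ be the probability of the rarer class. The *discrepancy* is

$$
\operatorname{disc}(f)=W_1(\eta^+,\eta^-)=\inf\mathbb E\operatorname{dist}(G,G'),
$$

with the infimum over all couplings of $G\sim\eta^+$ and $G'\sim\eta^-$.

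A network with threshold $\gamma$ answers $+1$ exactly when $Y_G\ge\gamma$. Let $\operatorname{err}(G)$ be the probability, over the noise, that its answer differs from $f(G)$.

**Definition 1.** A class of GNNs approximates $f$ with *error* at most $\delta$ if $\inf\mathbb E\operatorname{err}(G)\le\delta$. It does so with *balanced error* at most $\beta$ if

$$\inf\tfrac12\big(\mathbb E_{\eta^+}\operatorname{err}+\mathbb E_{\eta^-}\operatorname{err}\big)\le\beta.$$

Both infima are over the networks in the class and all thresholds.

The first notion is that of [IP]. Error at most $\delta$ implies balanced error at most $\delta/(2p)$, and the two notions coincide when $p=\frac12$.

## 4 Main Result

**Theorem 1.** *Suppose that every network in a class satisfies the following conditions for every $G\in\mathbb G_n^*$ and every $\ell\in[k]$.*

- **(A1)** *[polynomial approximation] Some polynomial $P_G$ in the attributes, of degree at most $k_{\rm poly}$, satisfies $|h-P_G|\le Cs_G$.*
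- **(A2)** *[lower bound on average gradients] For all nodes and edges, $|\mathbb E\,\partial_{\mathbf x_v}h|\ge L_{\min}$ and $|\mathbb E\,\partial_{\mathbf e_{uv}}h|\ge L_{\min}$, where the expectation is over the noise.*
- **(A3)** *[upper bound on representations] For every node $w$,*
$$|\mathbf h_w^{(\ell-1)}|\le\frac{L_h}{n}\sum_v|\mathbf x_v|+\frac{L_h}{|E|}\sum_{uv\in E}|\mathbf e_{uv}|+B_h.$$
- **(A4)** *[upper bound on gradients] The gradient of the output with respect to any one $\mathbf x_v$, $\mathbf e_{uv}$ or $\mathbf a_v^{(\ell)}$ has norm at most $L_{\max}$.*
- **(A5)** *[aggregation] $|\Psi_\ell(\mathbf h_u^{(\ell-1)},\mathbf e)|\le L_\Psi(|\mathbf h_u^{(\ell-1)}|+|\mathbf e|)$.*

*Define*

$$
\begin{aligned}
H&=L_h(B_\mu+\sigma_n+B_\rho+\sigma_e)+B_h,\\
\Lambda&=L_{\max}\Big(1+\frac{1+2kL_\Psi(H+1+\sigma_e)}{\lambda}\Big),\\
S&=L_{\min}\sqrt{\frac nd\Big(\sigma_n^2+\frac{\Delta_{\min}}2\sigma_e^2\Big)},\\
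K&=1+2C\big(1+3^{k_{\rm poly}/2}\big).
\end{aligned}
$$

*If the class approximates $f$ with balanced error at most $\beta$, then*

$$
\Lambda\operatorname{disc}(f)\ge\sqrt2\,S\,\big(1-(1+2C)^2\sqrt{6\beta}\big).\tag{1}
$$

*Moreover, if $4.34K^4\beta\le1$, then*

$$
\Lambda\operatorname{disc}(f)\ge0.17\,S.\tag{2}
$$

Here $C$ is the constant $C_{\rm poly}$ of [IP]. In (A1) and (A3)–(A5), the edge set is fixed and the bounds hold at all values of the arguments. This is how [IP] uses them, since Gaussian noise has unbounded support; see IP-(57) and IP-(93)–(103).

We now recover the original inequality in the form IP-(123)–(126), with the variance bound inserted. Let $D=n(2B_\mu+\lambda B_\rho\Delta_{\max})$.

**Corollary 1** (Theorem 1 of [IP], corrected). *Assume (A1)–(A5), and suppose that the class approximates $f$ with error at most $\delta$. If*

$$
2.17K^4\delta\le p\qquad\text{or}\qquad\max\{\sigma_n,\sigma_e\}\le18p\sqrt{nd},\tag{3}
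$$

*then*

$$
\Lambda\big(\operatorname{disc}(f)+8.68K^4\delta D\big)\ge\frac{0.17\,S}{K^2}.\tag{4}
$$

*Proof.* Under the first condition, apply (2) with $\beta=\delta/(2p)$ and use $K\ge1$. If the first condition fails, the left side of (4) is at least $4p\Lambda D\ge4pL_{\max}n\Delta_{\max}$. The second condition and $L_{\min}\le L_{\max}$ give $S\le18\sqrt{3/2}\,pL_{\max}n\Delta_{\max}$. Finally, $0.17\cdot18\sqrt{3/2}<4$. ∎

The display IP-(8) has $n\delta$ inside the fourth power, which is a misprint of IP-(123). Under the first condition in (3), that version follows too, because (2) needs no additive term.

### 4.1 Comparison with the Printed Statement

Corollary 1 differs from the printed theorem in three ways. Each corresponds to a step of the original proof.

1. **Dimension.** Our $S$ contains the factor $d^{-1/2}$. The noise has variance $\sigma^2/d$ per coordinate, and IP-(29) drops the $1/d$. Nothing changes when $d=1$.
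2. **Hidden gradients.** The printed version of (A4) lists only input gradients. The original proof also applies it to the hidden sums $\mathbf a_v^{(\ell)}$, in IP-(97)–(101).
3. **Range of the error.** The printed theorem has no condition (3). Its proof discards a set of probability up to $4.34K^4\delta$ and needs both classes to survive. That estimate guarantees survival only when $4.34K^4\delta<p$, a range contained in (3).

**Proposition 1.** *If any one of these three corrections is omitted, the statement is false, with either placement of $n\delta$.*

We prove Theorem 1 in Appendix A and Proposition 1 in Appendix B.

### 4.2 Multi-class Classification

Suppose that each label is assigned an interval of outputs and that each class has error at most $\beta$. Any two classes are then separated by a threshold with balanced error at most $\beta$. Theorem 1 therefore also bounds the minimum pairwise discrepancy, which is the multi-class discrepancy of [IP].

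## 5 Applications of the Bound

Condition (A3) enters the proof only through its consequence $\|\mathbf h_v^{(\ell-1)}\|_2\le H$. It may be replaced by this moment bound, for any $H$. This matters for large graphs, since the pointwise condition at $\ell=1$ forces $L_h\ge n$.

Suppose that $C$, $H$, $kL_\Psi$, $\sigma_e$ and $1/\lambda$ are $O(1)$. Then (1) gives

$$
\operatorname{disc}(f)\gtrsim\frac{L_{\min}}{L_{\max}}\,\sigma_n\sqrt{n/d}
\qquad\text{whenever}\qquad\beta\le\frac1{24(1+2C)^4}.
$$

For fixed $d$, this is the estimate behind the uncertainty principle and the graph-parameter bounds of [IP, Sections 4.2 and 5]. It now holds at an error probability independent of $n$.

## 6 Conclusion

The discrepancy bound follows from comparing two outputs under the same noise. Smoothness bounds their difference from above, and correct classification bounds it from below. This comparison holds for every pair of graphs with opposite labels, so it can be averaged directly, with no additive loss.

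## References

[IP] Anonymous. On the effect of input perturbations for graph neural networks. Manuscript submitted for double-blind review.

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272, 2019.

T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. *Annals of Probability*, 10(3):799–809, 1982.

C.-Y. Chuang and S. Jegelka. Tree Mover's Distance: Bridging graph metrics and stability of graph neural networks. arXiv:2210.01906, 2022.

G. Giordano. On the use of the Kantorovich-Rubinstein distance for dimensionality reduction. arXiv:2309.09442, 2023.

L. Gonon, T. Meyer-Brandis, and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

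B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In *ICLR*, 2018.

R. E. A. C. Paley and A. Zygmund. On some series of functions (3). *Proceedings of the Cambridge Philosophical Society*, 28:190–205, 1932.

R. Sato, M. Yamada, and H. Kashima. Random features strengthen graph neural networks. In *SIAM International Conference on Data Mining*, pp. 333–341, 2021.

## A Proof of Theorem 1

Fix a network in the class and a threshold $\gamma$. In the three lemmas, the graphs are fixed and only the noise is random.

### A.1 Fluctuations of the Output

**Lemma 1.** *For every observable $G$, we have $s_G\ge S$.*

*Proof.* The scalar noise coordinates $Z_i$ are centered and orthonormal, and $Y_G$ is a Lipschitz function of them by (A4). Bessel's inequality, Gaussian integration by parts and (A2) give

$$
s_G^2\ge\sum_i(\mathbb E\,Z_iY_G)^2=\sum_i\Big(\mathbb E\frac{\partial Y_G}{\partial Z_i}\Big)^2\ge\frac{L_{\min}^2}{d}\big(n\sigma_n^2+|E|\sigma_e^2\big).
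$$

Now use $|E|\ge n\Delta_{\min}/2$. ∎

Next we show that the fluctuations cannot be confined to an unlikely event. For $t\ge0$, define

$$
g_1(t)=\big(1-(1+2C)^2\sqrt{3t}\big)_+,\qquad g_2(t)=\big(0.633\,(1-t)_+^{3/2}-\tfrac18\big)_+.
$$

Both functions are continuous, convex and nonincreasing. The second serves only to match the numerical constant $4.34$ of [IP] when $C$ is small.

**Lemma 2.** *If an event $B$ satisfies $\mathbb P(B^c)\le t$, then*

$$\|(Y_G-\gamma)\mathbf 1_B\|_2\ge s_G\,g_1(t).$$

*If $C\le\frac18$, the same holds with $g_2$ in place of $g_1$.*

*Proof.* We may assume $s_G>0$. By (A1) and (A4), the polynomial $P_G$ grows at most linearly. A polynomial of degree $m$ grows like $r^m$ along some ray, so $P_G$ is affine. Hence

$$W:=Y_G-\gamma=N+R,\qquad N\text{ Gaussian (possibly constant)},\quad|R|\le Cs_G.$$

Let $w=\|W\|_2$. Then $w\ge s_G$, and so $\|N\|_2\le(1+C)w$. Every Gaussian variable, centered or not, satisfies $\mathbb EN^4\le3(\mathbb EN^2)^2$. Thus

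$$\|W\|_4\le3^{1/4}(1+C)w+Cw\le3^{1/4}(1+2C)w.$$

By Cauchy–Schwarz,

$$
\mathbb E\,W^2\mathbf 1_B\ge w^2-\|W\|_4^2\sqrt t\ge w^2\big(1-(1+2C)^2\sqrt{3t}\big).
$$

This proves the first claim, since $w\ge s_G$ and $\sqrt{g_1}\ge g_1$.

If $C\le\frac18$, then $N$ has standard deviation $\tau\ge\frac78s_G$. Its density is at most $1/(\tau\sqrt{2\pi})$, so

$$
\mathbb E\,N^2\mathbf 1_B\ge\int_0^\infty2r\Big(\mathbb P(B)-\frac{2r}{\tau\sqrt{2\pi}}\Big)_+dr=\frac\pi6\,\tau^2\,\mathbb P(B)^3.
$$

The second claim follows from $\|W\mathbf 1_B\|_2\ge\|N\mathbf 1_B\|_2-s_G/8$ and $\frac78\sqrt{\pi/6}>0.633$. ∎

### A.2 The Lipschitz Constant

**Lemma 3.** *Label two observable graphs $G,G'$ so that the identity permutation attains their distance, and perturb them with the same noise. Then*

$$\|Y_G-Y_{G'}\|_2\le\Lambda\operatorname{dist}(G,G').$$

*Proof.* Let $E,E'$ be the edge sets and put $r_{uv}=|\rho_{uv}-\rho'_{uv}|$. Then $\sum_{u<v}r_{uv}\le\operatorname{dist}(G,G')/\lambda$.

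Give the nodes and the edges of $E$ their perturbed attributes from $G$. Give the edges of $E'\setminus E$ their perturbed attributes from $G'$. Let $T_j$ be the output when the first $j$ iterations aggregate over $E$ and the remaining ones over $E'$. Thus $T_k=Y_G$. Both $T_0$ and $Y_{G'}$ use $E'$ throughout, and the noise cancels in the difference of their inputs. By (A4),

$$
|T_0-Y_{G'}|\le L_{\max}(1+1/\lambda)\operatorname{dist}(G,G').\tag{5}
$$

The computations of $T_\ell$ and $T_{\ell-1}$ share the states $\mathbf h^{(\ell-1)}$, which are those of the perturbed graph $G$. Their sums $\mathbf a^{(\ell)}$ differ only by the messages along $E\triangle E'$, and both then continue on $E'$. By (A4) and (A5),

$$
|T_\ell-T_{\ell-1}|\le L_{\max}L_\Psi\sum_{uv\in E\triangle E'}\big(|\mathbf h_u^{(\ell-1)}|+|\mathbf h_v^{(\ell-1)}|+2|\mathbf e_{uv}|\big).
$$

By (A3) and the triangle inequality, $\|\mathbf h_v^{(\ell-1)}\|_2\le H$. On $E\triangle E'$ we have $r_{uv}\ge1$ and $\|\mathbf e_{uv}\|_2\le r_{uv}+\sigma_e$. Each summand therefore has $L^2$ norm at most $2(H+1+\sigma_e)r_{uv}$, and

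$$
\|T_\ell-T_{\ell-1}\|_2\le2L_{\max}L_\Psi(H+1+\sigma_e)\operatorname{dist}(G,G')/\lambda.
$$

Sum over $\ell\in[k]$ and add (5). ∎

### A.3 Final Step of the Proof

Let $g=g_1$, or let $g=g_2$ if $C\le\frac18$. Take graphs with $f(G)=1$ and $f(G')=-1$, and perturb them as in Lemma 3. Relabeling does not change the law of either output.

Let $B$ be the event that both answers are correct. Then $\mathbb P(B^c)\le t:=\operatorname{err}(G)+\operatorname{err}(G')$. On $B$ we have $Y_G\ge\gamma>Y_{G'}$, and hence

$$(Y_G-Y_{G'})^2\ge\big((Y_G-\gamma)^2+(Y_{G'}-\gamma)^2\big)\mathbf 1_B.$$

Take expectations, and apply Lemma 3 on the left and Lemmas 1 and 2 on the right. This gives

$$
\Lambda\operatorname{dist}(G,G')\ge\sqrt2\,S\,g\big(\operatorname{err}(G)+\operatorname{err}(G')\big).
$$

Average over any coupling of $\eta^+$ and $\eta^-$. By Jensen's inequality,

$$
\Lambda\,\mathbb E\operatorname{dist}(G,G')\ge\sqrt2\,S\,g\big(\mathbb E_{\eta^+}\operatorname{err}+\mathbb E_{\eta^-}\operatorname{err}\big).
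$$

The coupling, the network and the threshold were arbitrary, and $g$ is continuous and nonincreasing. Therefore

$$
\Lambda\operatorname{disc}(f)\ge\sqrt2\,S\,g(2\beta).\tag{6}
$$

Taking $g=g_1$ proves (1).

For (2), assume $4.34K^4\beta\le1$, and note that $K\ge1+4C$.

- If $C\ge\frac18$, then $(1+2C)/K\le\frac56$, so $g_1(2\beta)\ge1-\frac{25}{36}\sqrt{6/4.34}>\frac18$.
- If $C<\frac18$, then $2\beta<0.461$, so $g_2(2\beta)\ge0.633\cdot0.539^{3/2}-\frac18>\frac18$.

Since $\sqrt2/8>0.17$, inequality (6) gives (2). ∎

## B Proof of Proposition 1

One family of examples handles all three cases. Take $n=3$, $k=2$, $\lambda=1$, $\sigma_n=1000$ and $\sigma_e=0$. The negative class is the path and the positive class is the triangle. Set $\mu_v=0$, and set $\rho_{uv}=\mathbf u:=(1,0,\dots,0)$ on edges. Then $\operatorname{disc}(f)=1$, $B_\mu=0$, $B_\rho=1$, $\Delta_{\max}=2$ and $D=6$.

Let $\varepsilon=10^{-5}$. Choose a smooth function $\psi$, supported in a small neighborhood of $1$, such that

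$$\psi(1)=0,\qquad\psi'(1)=1,\qquad|\psi'|\le1,\qquad|\psi(t)|\le\varepsilon d^{-1/2}\min\{1,|t|\}.$$

For $M\ge1$, define a network by

$$
\begin{aligned}
\Psi_1(\mathbf h,\mathbf e)&=\tfrac12\psi(e_1)\mathbf u,&\Phi_1(\mathbf a)&=(a_1,1),\\
\Psi_2(\mathbf h,\mathbf e)&=(0,\varepsilon h_2),&\Phi_2(\mathbf a)&=\mathbf a,
\end{aligned}
$$

with readout $\Phi(\mathbf a)=a_1+Ma_2$. Its output is

$$h=\sum_vx_{v,1}+\sum_{uv\in E}\psi(e_{uv,1})+M(3+2\varepsilon|E|).$$

The two perturbed outputs are thus Gaussian with standard deviation $1000\sqrt{3/d}$, and their means differ by $2\varepsilon M$.

Dropping the $\psi$ terms gives (A1) with $k_{\rm poly}=1$ and $C=\varepsilon$. Conditions (A2), (A3) and (A5) hold with $L_{\min}=1$, $L_h=3$, $B_h=2$ and $L_\Psi=\varepsilon$. The input gradients have norm at most $1$, and the hidden gradients are $\mathbf u$ and $(1,M)$. So $L_{\max}=2$ bounds the input gradients for every $M$, and all gradients when $M=1$.

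These values give $H=3005$, $\Lambda<4.25$ and $K<1.0001$. For every $\delta\le\frac12$, the left side of (4) is below $120$, with either placement of $n\delta$. The right side exceeds $290$ if $d=1$, or if the factor $d^{-1/2}$ is omitted. It remains to choose the parameters.

- *Dimension.* Take $M=1$ and equally likely classes. As $d\to\infty$, the error of the midpoint threshold tends to zero, so (3) holds. The inequality without $d^{-1/2}$ fails.
- *Hidden gradients.* Take $d=1$ and equally likely classes. As $M\to\infty$, the error again tends to zero, so (3) holds. Every hypothesis except the hidden-gradient bound is satisfied, and (4) fails.
- *Range of the error.* Take $d=M=1$, and give the triangle any probability $p\in(0,\frac12]$. Letting $\gamma\to\infty$ shows that $f$ is approximated with error at most $\delta=p$. Conditions (A1)–(A5) hold, and (4) fails. ∎
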